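\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsfonts,mathtools}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zref}{z_{\mathit{ref}}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][\!]{\noindent {\em Proof #1. }}{\hfill $\blacksquare$ \vskip 6pt}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Delayed neural fields under cross-population proportional feedback may have no equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Keywords.} fixed point, delayed neural fields, proportional feedback, counterexample, principal minors.

\paragraph{Abstract.}
It was shown in \cite{BTCA} that a delayed neural field with bounded, continuous, non-decreasing activation functions has an equilibrium when one population receives a negative proportional feedback of its own activity. We determine exactly the constant gain matrices to which this extends: the principal minors must be non-negative on the set of populations that are fed back to another population. For every other matrix, we construct a smooth field with no equilibrium. We also construct a single two-population field that, under mutual negative feedback of gain $k$, has no equilibrium for any $k>1$. With logistic activation functions, in contrast, an equilibrium exists for every gain matrix.

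\section{Introduction}

The delayed neural fields studied in \cite{CDPS,BTCA}, written for $N$ populations, read
\begin{equation}\label{eq:z}
\tau_i(r)\frac{\partial z_i}{\partial t}(r,t)=-z_i(r,t)+S_i\Bigg(I_i^\star(r)+u_i(r,t)+\sum_{j=1}^N\int_\Omega w_{ij}(r,r')z_j(r',t-d_j(r,r'))\dd r'\Bigg),
\end{equation}
for $1\leq i\leq N$. Here $z_i$ is the activity of population $i$, $u_i$ is its stimulation, the $\tau_i$ are positive time constants and the $d_j$ are bounded delays. Throughout, $\Omega\subset\R^q$ ($q\geq1$) is a compact set of positive Lebesgue measure, the inputs $I_i^\star$ lie in $L^2(\Omega;\R)$, the synaptic kernels $w_{ij}$ lie in $L^2(\Omega^2;\R)$, and \emph{the activation functions $S_i:\R\to\R$ are bounded, continuous and non-decreasing}. The loop is closed by
\begin{equation}\label{eq:cont}
u(r,t)=-K\big(z(r,t)-\zref(r)\big),
\end{equation}
with a gain matrix $K\in\R^{N\times N}$ and a target $\zref\in X:=L^2(\Omega;\R^N)$. An equilibrium is a time-independent $z\in X$ that satisfies \eqref{eq:z}-\eqref{eq:cont} for almost every $r$.

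For $K=0$, an equilibrium exists by compactness \cite{FVG}. The feedback term is not compact, and the stability analysis of \cite{CDPS}, where $N=2$ and $K=\operatorname{diag}(k\alpha(r),0)$ with $k\alpha\geq0$, took the existence of an equilibrium as a hypothesis. Brivadis, Tamekue, Chaillet and Auriol \cite[Theorem 2.1]{BTCA} proved this hypothesis for bounded activations. They observe in \cite[Section 3]{BTCA} that their argument covers more populations and other feedback laws, provided that a certain map, here $H:x\mapsto x+KS(x)$, has a continuous inverse. Invertibility of such maps is classically tied to the non-negativity of all principal minors of $K$ \cite{SW}.

One might expect boundedness alone to suffice, since Brouwer's theorem gives an equilibrium for every $K$ as soon as space is discretized. We show that it does not, already for two identical activations and a purely negative feedback. We know of no earlier example of this kind. We then characterize the matrices $K$ for which the conclusion of \cite{BTCA} holds for all fields, and show that no restriction on $K$ is needed when all activations are logistic.

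\section{Main results}

We start with the example. It uses the Naka--Rushton function \cite{NR}, and we write $x_+:=\max(x,0)$. A function on $\Omega$ or $\Omega^2$ is called smooth if it is the restriction of a $C^\infty$ function on the ambient space.

\begin{thm}\label{th:example}
Let $N=2$, $S_1(x)=S_2(x)=x_+/(1+x_+)$, $\zref=(1,1)$ and
\[
K=\begin{pmatrix}0&k\\k&0\end{pmatrix},\qquad k\geq0.
\]
For every $\Omega$ and every $\eps>0$, there are smooth inputs and smooth kernels with $|w_{ij}|\leq\eps$, all independent of $k$, such that \eqref{eq:z}-\eqref{eq:cont} has an equilibrium if and only if $k\leq1$.
\end{thm}

For a general matrix $K$, let $K_J$ be the principal submatrix indexed by $J\subset\{1,\dots,N\}$, with $\det K_\emptyset:=1$. The populations that are fed back to another population form the set
\[
M:=\{j \mid K_{ij}\neq0\text{ for some }i\neq j\}.
\]

\begin{thm}\label{th:class}
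Let $K\in\R^{N\times N}$ and consider the condition
\begin{equation}\label{eq:crit}
\det K_J\geq0\quad\text{for all }J\subset M.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:crit} holds, then \eqref{eq:z}-\eqref{eq:cont} has an equilibrium for all data satisfying the standing assumptions.
\item[(ii)] If \eqref{eq:crit} fails, then for every $\Omega$ and every $\eps>0$ there are $C^\infty$ activation functions, smooth inputs and smooth kernels with $|w_{ij}|\leq\eps$ such that \eqref{eq:z}-\eqref{eq:cont} with $\zref=0$ has no equilibrium. All the activation functions but one can be taken to be positive multiples of $\tanh$.
\end{itemize}
\end{thm}

The exceptional activation in (ii) cannot be avoided. Call a function \emph{logistic} if it has the form $x\mapsto \alpha+\beta/(1+e^{-\mu(x-\nu)})$ with $\alpha,\nu\in\R$ and $\beta,\mu>0$. Positive multiples of $\tanh$ are logistic.

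\begin{thm}\label{th:logistic}
If every $S_i$ is logistic, with parameters that may depend on $i$, then \eqref{eq:z}-\eqref{eq:cont} has an equilibrium for every $K\in\R^{N\times N}$.
\end{thm}

To prove these results, we separate the pointwise part of the equilibrium equation from its compact part. Let $S(x):=(S_i(x_i))_{1\leq i\leq N}$, let $f:=I^\star+K\zref$, and let $W:X\to X$ be the Hilbert--Schmidt operator with kernel $(w_{ij})$. For $y\in\R^N$, set
\[
Z(y):=\{z\in\R^N\mid z=S(y-Kz)\}.
\]
Then $z\in X$ is an equilibrium if and only if
\begin{equation}\label{eq:incl}
z(r)\in Z\big((f+Wz)(r)\big)\quad\text{for almost every }r\in\Omega.
\end{equation}

The solvability of \eqref{eq:incl} depends on the shape of the connected components of $Z(y)$. In our counterexamples, one of these sets is a curved arc, and the next lemma turns it into an obstruction. In its applications, $a$ is a coordinate along the arc, $b$ distinguishes the middle of the arc from its ends, and $c$ detects whether a threshold is exceeded.

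\begin{lem}\label{lem:obstruction}
Let $\varphi,\psi:\Omega\to\R_+$ be bounded measurable functions of integral $1$, and let $a,b,c\in L^2(\Omega;\R)$. Set
\begin{equation}\label{eq:PQ}
P(r):=\int_\Omega\psi c-\int_\Omega e^{-|r-r'|^2}\varphi(r')a(r')\dd r',\qquad Q:=\int_\Omega\varphi b.
\end{equation}
Then the following properties cannot both hold.
\begin{itemize}
\item[(A)] Almost everywhere on $\{\varphi>0\}$: $Pa\geq0$; $b<0$ where $P\neq0$; and $b>0$ where $P=a=0$.
\item[(B)] Almost everywhere on $\{\psi>0\}$: $c>0$ if $Q>0$; and $c=0$ if $Q<0$.
\end{itemize}
\end{lem}

\begin{proof}
Assume (A) and (B), and let $m:=\int_\Omega\psi c$.

Suppose that $m\neq0$. Formula \eqref{eq:PQ} defines a real-analytic function $P$ on all of $\R^q$, which tends to $m$ at infinity. It is therefore not identically zero, and its zero set is negligible. By (A), $b<0$ almost everywhere on $\{\varphi>0\}$, so $Q<0$. Then (B) gives $m=0$, a contradiction.

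Suppose that $m=0$. By (A),
\[
0\leq\int_\Omega\varphi aP=-\int_\Omega\int_\Omega e^{-|r-r'|^2}(\varphi a)(r)(\varphi a)(r')\dd r\,\dd r'.
\]
The Fourier transform of the Gaussian is positive, so Plancherel's identity forces $\varphi a=0$ almost everywhere. Hence $P\equiv0$, and (A) gives $Q>0$. Then (B) gives $m>0$, again a contradiction.
\end{proof}

For the existence statements, we need to know that no obstruction arises when the components are convex. The idea of selecting fixed points of non-zero index is taken from Bielawski and G\'orniewicz \cite{BG}, who used it for implicit differential equations with zero-dimensional fixed point sets. Essential components go back to Kinoshita \cite{Ki}.

We use the following selection theorem of Bressan and Colombo \cite[Theorem 3]{BC}, which extends that of Fryszkowski \cite{Fr}. \emph{If $E$ is a Banach space, then every lower semicontinuous map from a separable metric space to the non-empty closed decomposable subsets of $L^1(\Omega;E)$ has a continuous selection.} A set is decomposable if, along with $v$ and $v'$, it contains $\mathbf 1_Av+\mathbf 1_{\Omega\setminus A}v'$ for every measurable $A$.

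\begin{lem}\label{lem:existence}
Let $f\in X$ and let $W:X\to X$ be a compact linear operator. Let $g:\Omega\times\R^N\times\R^N\to\R^N$ be bounded, measurable in its first variable and jointly continuous in the other two. Assume that, for all $(r,y)$, every connected component of $\{z\in\R^N\mid z=g(r,y,z)\}$ is convex. Then there is $z\in X$ such that $z(r)=g(r,(f+Wz)(r),z(r))$ almost everywhere.
\end{lem}

\begin{proof}
Set $\Phi_{r,y}(z):=z-g(r,y,z)$. Let $U_0\subset\R^N$ be an open ball centered at $0$ with integer radius $R>\sup|g|$. Let $\mathcal U$ be the countable family of non-empty subsets of $U_0$ that are finite unions of open balls with rational centers and radii. Write $\widehat U$ for the closed convex hull of $U$.

Say that $U\in\mathcal U$ is \emph{essential} at $(r,y)$ if $\Phi_{r,y}$ has no zero on $\partial U$ and the Brouwer degree $\deg(\Phi_{r,y},U,0)$ is non-zero. Say that it is \emph{$n$-good} at $(r,y)$ if, in addition, $|\Phi_{r,y}|<1/n$ on $\widehat U$. The ball $U_0$ is always essential. For fixed $U$ and $n$, being $n$-good is an open condition on $\Phi_{r,y}\in C(\overline{U_0};\R^N)$. It is thus open in $y$, and measurable in $r$ when $y$ is a measurable function of $r$.

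\smallskip
\emph{Step 1: if $U$ is essential at $(r,y)$, then it contains an $n$-good set for each $n\geq1$.}
The set $\Gamma$ of zeros of $\Phi_{r,y}$ in $U$ is non-empty and compact. It is open and closed in the set of all zeros, so its components are convex. Choose $\delta>0$ such that $|\Phi_{r,y}|<1/n$ at all points at distance at most $\delta$ from $\Gamma$. The open $\delta$-neighborhood $C^\delta$ of each component $C$ is convex.

In a compact metric space, a component is the intersection of the open and closed sets containing it. Hence each $C$ lies in an open and closed subset of $\Gamma$ contained in $C^\delta$. Taking a finite subcover and successive differences, we partition $\Gamma$ into finitely many non-empty compact sets $\Gamma_l$, each contained in some $C_l^\delta$. Choose pairwise disjoint $V_l\in\mathcal U$ with $\Gamma_l\subset V_l\subset U\cap C_l^\delta$. No zero lies on any $\partial V_l$, so some $V_l$ is essential by additivity of the degree. It is $n$-good because $\widehat{V_l}$ lies in the closure of $C_l^\delta$.

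\smallskip
\emph{Step 2: nested continuous selections.}
The set $\mathcal B:=\{z\in X\mid |z|\leq R\text{ a.e.}\}$ is convex and weakly compact, so $Y:=f+W\mathcal B$ is convex and compact. Identify $\mathcal U$ with the canonical basis of $\ell^1$. The measurable maps $\Omega\to\mathcal U$ then form a closed subset $\mathcal M$ of $L^1(\Omega;\ell^1)$, in which the distance between two maps is twice the measure of the set where they differ.

Starting from the constant map $U_0$, we construct continuous maps $U_n:Y\to\mathcal M$ such that, for each $y\in Y$, the map $V=U_n(y)$ satisfies
\begin{equation}\label{eq:nested}
V(r)\subset U_{n-1}(y)(r)\quad\text{and}\quad V(r)\text{ is $n$-good at }(r,y(r))
\end{equation}
for almost every $r$. Given $U_{n-1}$, let $F(y)$ be the set of all such $V\in\mathcal M$. It is closed and decomposable. It is non-empty by Step 1: at each $r$, take the first suitable element in an enumeration of $\mathcal U$.

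To check lower semicontinuity, let $y_j\to y$ and $V\in F(y)$. Let $A_j$ be the set of $r$ at which \eqref{eq:nested} fails when $y$ is replaced by $y_j$. Every subsequence has a further subsequence along which, for almost every $r$, we have $y_j(r)\to y(r)$ and eventually $U_{n-1}(y_j)(r)=U_{n-1}(y)(r)$. Along it, almost every $r$ is eventually outside $A_j$, since being $n$-good is an open condition. Hence the measure of $A_j$ tends to $0$. Replacing $V$ on $A_j$ by any element of $F(y_j)$ yields elements of $F(y_j)$ that converge to $V$. So $F$ is lower semicontinuous, and we let $U_n$ be a continuous selection of $F$.

\smallskip
\emph{Step 3: passage to the limit.}
Fix a point $\pi(U)\in U$ for each $U\in\mathcal U$. The map $y\mapsto\pi\circ U_n(y)$ is continuous from $Y$ to $\mathcal B$. By Schauder's theorem, there is $y_n\in Y$ with
\[
y_n=f+Wz_n,\qquad z_n:=\pi\circ U_n(y_n).
\]
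Along a subsequence, $z_n$ converges weakly to some $z\in\mathcal B$, and $y_n$ converges strongly to $y:=f+Wz$.

Fix $m\geq1$. The functional
\[
\mathcal D(v):=\int_\Omega\operatorname{dist}\Big(v(r),\widehat{U_m(y)(r)}\Big)\dd r
\]
is convex and continuous on $X$, hence weakly lower semicontinuous. For $n\geq m$, we have $z_n(r)\in U_m(y_n)(r)$ almost everywhere. Therefore $\mathcal D(z_n)$ is at most $2R$ times the measure of $\{U_m(y_n)\neq U_m(y)\}$, which tends to $0$. Thus $\mathcal D(z)=0$, and \eqref{eq:nested} gives $|\Phi_{r,y(r)}(z(r))|<1/m$ almost everywhere. Since $m$ is arbitrary, the lemma follows.
\end{proof}

With $g(r,y,z)=S(y-Kz)$, Lemma~\ref{lem:existence} provides an equilibrium whenever all components of all the sets $Z(y)$ are convex. We can now prove the three theorems.

\medskip
\begin{proof}[of Theorem~\ref{th:example}]
For $x\neq x'$, we have $|S_i(x)-S_i(x')|<|x-x'|$. If $k\leq1$, the map $z\mapsto S(y-Kz)$ thus strictly decreases non-zero distances in the maximum norm, so $Z(y)$ has at most one point. By Lemma~\ref{lem:existence}, an equilibrium exists whatever the inputs and kernels.

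\smallskip
\emph{Construction.}
The support of the measure $\mathbf 1_\Omega\dd r$ is infinite. We can therefore choose non-negative functions $\varphi_n,\psi_n\in C_c^\infty(\R^q)$, $n\geq1$, all with pairwise disjoint supports and with integral $1$ over $\Omega$. Let $(\theta_n)$ be a sequence in $(0,1)$ in which every rational number of $(0,1)$ occurs infinitely often. Set $I_2^\star:=-1$, $w_{21}=w_{22}:=0$, and
\begin{equation}\label{eq:data}
\begin{aligned}
I_1^\star(r)&:=-1-\sum_n\eps_n\theta_n\psi_n(r),\\
w_{11}(r,r')&:=\sum_n\eps_n\Big(\varphi_n(r)\psi_n(r')+\psi_n(r)\varphi_n(r')-\varphi_n(r)e^{-|r-r'|^2}\varphi_n(r')\Big),\\
w_{12}(r,r')&:=\sum_n\eps_n\Big(\psi_n(r)\varphi_n(r')+\varphi_n(r)e^{-|r-r'|^2}\varphi_n(r')\Big).
\end{aligned}
\end{equation}
The numbers $\eps_n>0$ are taken so small that these series and all their derivatives converge uniformly, that $|w_{ij}|\leq\eps$, and that $\delta_n:=2\eps_n\sup\varphi_n$ tends to $0$.

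Let $k>1$ and suppose that $z$ is an equilibrium. It takes values in $[0,1)^2$. Let $P_n$ and $Q_n$ be given by \eqref{eq:PQ} with $(\varphi,\psi)=(\varphi_n,\psi_n)$ and
\begin{equation}\label{eq:abc}
a=z_1-z_2,\qquad b=z_1+z_2-\theta_n,\qquad c=z_1.
\end{equation}
By \eqref{eq:data},
\[
\eta:=1+I_1^\star+(Wz)_1=\sum_n\eps_n(\varphi_nP_n+\psi_nQ_n).
\]
On $\{\varphi_n>0\}$, the function $\eta$ has the sign of $P_n$, and $|\eta|\leq\delta_n$ because $|P_n|\leq2$. On $\{\psi_n>0\}$, it has the sign of $Q_n$.

\smallskip
\emph{The pointwise equation.}
Put $v_i:=1-z_i\in(0,1]$. The equilibrium equations are $z_1=S_1(\eta-1+kv_2)$ and $z_2=S_2(-1+kv_1)$. Since $1-S_i(x)=1/\max(1,1+x)$, they read
\[
\max(v_1,\ \eta v_1+kv_1v_2)=1,\qquad\max(v_2,\ kv_1v_2)=1.
\]
If $\eta<0$, then $\eta v_1+kv_1v_2<1$, so $v_1=1$ and then $v_2=1/k$. If $\eta>0$, then $kv_1v_2<1$, so $v_2=1$ and then $v_1=1/(k+\eta)$. If $\eta=0$, then $kv_1v_2<1$ would force $v_1=v_2=1$, which is incompatible with $k>1$. Hence, almost everywhere,
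\begin{equation}\label{eq:cases}
\begin{cases}
z=\big(0,\ 1-\frac1k\big)&\text{if }\eta<0,\\[2pt]
k(1-z_1)(1-z_2)=1&\text{if }\eta=0,\\[2pt]
z=\big(1-\frac1{k+\eta},\ 0\big)&\text{if }\eta>0.
\end{cases}
\end{equation}

\emph{Conclusion.}
We have $(2-2/\sqrt k)-(1-1/k)=(1-1/\sqrt k)^2>0$. By the choice of $(\theta_n)$ and $(\delta_n)$, there is an $n$ such that
\[
1-\frac1{k+\delta_n}<\theta_n<2-\frac2{\sqrt k}.
\]
Consider \eqref{eq:abc} for this $n$. By \eqref{eq:cases}, on $\{\varphi_n>0\}$ we have $\eta a\geq0$, and $b<0$ where $\eta\neq0$. Where $\eta=a=0$, we have $z_1=z_2=1-1/\sqrt k$, so $b>0$. This is (A). Moreover, $c>0$ where $\eta>0$ and $c=0$ where $\eta<0$, which gives (B). This contradicts Lemma~\ref{lem:obstruction}.
\end{proof}

\begin{proof}[of Theorem~\ref{th:class}(i)]
Fix $y\in\R^N$. By the definition of $M$, the number $(Kz)_i$ depends only on $z_i$ and on $z_M:=(z_j)_{j\in M}$.

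Let $z,z'\in Z(y)$, $h:=z-z'$ and $J:=\{i\in M\mid h_i\neq0\}$. Suppose that $J\neq\emptyset$. For $i\in J$, the arguments of $S_i$ at $z$ and $z'$ differ by $-(K_Jh_J)_i$. As $S_i$ is non-decreasing, this difference equals $\lambda_ih_i$ for some $\lambda_i>0$. Thus $(K_J+\operatorname{diag}(\lambda_i))h_J=0$. This is impossible, because \eqref{eq:crit} gives
\[
\det\big(K_J+\operatorname{diag}(\lambda_i)\big)=\sum_{J'\subset J}\det K_{J'}\prod_{i\in J\setminus J'}\lambda_i\geq\prod_{i\in J}\lambda_i>0.
\]
Hence all points of $Z(y)$ have the same $z_M$. Once $z_M$ is fixed, the remaining equations are scalar and uncoupled. So $Z(y)$ is a product of subsets of $\R$. Its components are products of intervals, and Lemma~\ref{lem:existence} applies.
\end{proof}

\begin{proof}[of Theorem~\ref{th:class}(ii)]
Let $J\subset M$ be minimal for inclusion among the sets with $\det K_J<0$. After relabeling, $1\in J$. Write
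\[
K=\begin{pmatrix}\kappa&\ell^\top\\p&L\end{pmatrix},\qquad\kappa\in\R.
\]
Since $1\in M$, we have $N\geq2$ and $p\neq0$.

\smallskip
\emph{Step 1: choice of $S_2,\dots,S_N$.}
We look for $D=\operatorname{diag}(D_2,\dots,D_N)$ with all $D_j>0$ such that, for every diagonal matrix $\Theta$ with entries $\Theta_j\in[0,1]$,
\begin{align}
\det(\Id+LD\Theta)&=\sum_{J'\subset\{2,\dots,N\}}\det K_{J'}\prod_{j\in J'}D_j\Theta_j>0,\label{eq:det1}\\
\det\begin{pmatrix}\kappa&\ell^\top D\\p&\Id+LD\end{pmatrix}&=\sum_{J'\subset\{2,\dots,N\}}\det K_{J'\cup\{1\}}\prod_{j\in J'}D_j<0.\label{eq:det2}
\end{align}
First take $D_j=\lambda>0$ for $j\in J\setminus\{1\}$ and $D_j=0$ otherwise. By minimality of $J$, the sum in \eqref{eq:det1} is at least $1$. The sum in \eqref{eq:det2} is a polynomial in $\lambda$ with leading term $\lambda^{|J|-1}\det K_J$, so it is negative for large $\lambda$. Fix such a $\lambda$. Since $\Theta$ ranges over a compact set, both inequalities persist when the zero diagonal entries of $D$ are replaced by a small positive number. We set $S_j:=D_j\tanh$ for $j\geq2$.

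\smallskip
\emph{Step 2: a curved arc.}
For $s\in\R$, consider the equation
\begin{equation}\label{eq:zeta}
\zeta=D\tanh(-ps-L\zeta),\qquad\zeta=(\zeta_2,\dots,\zeta_N),
\end{equation}
where $\tanh$ acts componentwise. It has a solution by Brouwer's theorem. The difference of two solutions lies in the kernel of some $\Id+D\Theta L$ with $\Theta$ as above, and the Jacobian of the equation with respect to $\zeta$ has the same form. These matrices are invertible by \eqref{eq:det1}. Hence the solution $\zeta(s)$ is unique, and it is real-analytic on $\R$ by the implicit function theorem. It is bounded, and
\[
\zeta(0)=0,\qquad\zeta'(0)=-D(\Id+LD)^{-1}p\neq0.
\]
Set $\xi(s):=-\kappa s-\ell^\top\zeta(s)$. By \eqref{eq:det1}, \eqref{eq:det2} and the Schur complement formula,
\[
\xi'(0)=-\big(\kappa-\ell^\top D(\Id+LD)^{-1}p\big)>0.
\]
Pick $j$ with $\zeta_j'(0)\neq0$. The function $\zeta_j$ is bounded and non-constant, hence not affine, so the zeros of the analytic function $\zeta_j''$ are isolated. There is therefore a compact interval $\Delta$, not reduced to a point, on which $\xi'>0$ and $\zeta_j''\neq0$.

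\smallskip
\emph{Step 3: choice of $S_1$.}
Write $\xi(\Delta)=[x_0-2\delta,x_0+2\delta]$. Choose $\rho\in C^\infty(\R;[0,1])$ equal to $1$ on $[x_0-\delta,x_0+\delta]$ and positive exactly on $(x_0-2\delta,x_0+2\delta)$. Define
\[
\gamma(x):=x_0+\int_{x_0}^x\rho,\qquad S_1:=(\xi|_\Delta)^{-1}\circ\gamma,\qquad h(x):=x-\gamma(x).
\]
The function $S_1:\R\to\Delta$ is $C^\infty$, bounded and non-decreasing. It is constant on $(-\infty,x_0-2\delta]$ and strictly increasing on $[x_0-2\delta,x_0+2\delta]$. The function $h$ is non-decreasing and vanishes on $[x_0-\delta,x_0+\delta]$. Put
\[
s_\pm:=S_1(x_0\pm\delta),\qquad s_*:=S_1(x_0-2\delta),\qquad\eta_*:=h(x_0-2\delta).
\]

Let $\eta\in\R$ and $z\in Z(\eta,0,\dots,0)$. By \eqref{eq:zeta}, $z=(s,\zeta(s))$, where $s=S_1(x)\in\Delta$ and $x:=\eta+\xi(s)$. Since $\xi(s)=\gamma(x)$, we get $\eta=h(x)$. The monotonicity properties above then give
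\begin{equation}\label{eq:signs}
\eta>0\Rightarrow s>s_+,\qquad\eta<0\Rightarrow s<s_-,\qquad\eta>\eta_*\Rightarrow s>s_*,\qquad\eta<\eta_*\Rightarrow s=s_*.
\end{equation}

\emph{Step 4: choice of the inputs and kernels.}
Let $\Lambda:\R\to\R$ be the affine function that agrees with $\zeta_j$ at $s_-$ and $s_+$. Choose $\sigma\in\{-1,1\}$ so that $\sigma(\zeta_j-\Lambda)$ is strictly concave on $\Delta$. This function is positive on $(s_-,s_+)$ and negative on $\Delta\setminus[s_-,s_+]$.

Take non-negative $\varphi,\psi\in C_c^\infty(\R^q)$ with disjoint supports and with integral $1$ over $\Omega$. Take a smooth function $\chi$ equal to $0$ on the support of $\varphi$ and to $1$ on that of $\psi$. For $z\in X$, let $P$ and $Q$ be given by \eqref{eq:PQ} with
\[
a=z_1-\tfrac12(s_-+s_+),\qquad b=\sigma\big(z_j-\Lambda(z_1)\big),\qquad c=z_1-s_*.
\]
These functions are affine in $z$. For any $\eps_0>0$, there are thus a smooth input $I_1^\star$ and smooth kernels $w_{11},\dots,w_{1N}$ such that
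\[
\eta:=I_1^\star+(Wz)_1=\eps_0(\varphi P+\psi Q)+\eta_*\chi\qquad\text{for all }z\in X.
\]
The kernels are proportional to $\eps_0$, so they are bounded by $\eps$ for small $\eps_0$. We set all the other inputs and kernels to zero.

If $z$ were an equilibrium, then $z(r)\in Z(\eta(r),0,\dots,0)$ almost everywhere. On $\{\varphi>0\}$, the function $\eta$ has the sign of $P$, so the first two implications in \eqref{eq:signs} and the sign of $\sigma(\zeta_j-\Lambda)$ give (A). On $\{\psi>0\}$, the function $\eta-\eta_*$ has the sign of $Q$, so the last two implications give (B). This contradicts Lemma~\ref{lem:obstruction}.
\end{proof}

The last proof rests on the following case of a theorem of Ax \cite[Theorem 3]{Ax}. \emph{If $m\geq1$ and $p_1,\dots,p_m\in\C[[t]]$ have no constant term and are linearly independent over $\Q$, then the field $\C(p_1,\dots,p_m,e^{p_1},\dots,e^{p_m})$ has transcendence degree at least $m+1$ over $\C$.}

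\medskip
\begin{proof}[of Theorem~\ref{th:logistic}]
By Lemma~\ref{lem:existence}, it is enough to show that each $Z(y)$ is finite. We have $Z(y)=S(\Sigma)$, where
\[
\Sigma:=\{x\in\R^N\mid x+KS(x)=y\}.
\]
This is a compact real-analytic set, hence a finite union of connected analytic submanifolds \cite[Section 2]{BM}. If it is infinite, it therefore contains a non-constant analytic arc $t\mapsto x(t)$ defined near $t=0$.

Let $\mu_i>0$ be the slope parameter of $S_i$, and regard $p_i(t):=\mu_i(x_i(t)-x_i(0))$ as a power series. After relabeling, $p_1,\dots,p_m$ form a basis of the $\Q$-span of $p_1,\dots,p_N$, with $m\geq1$. Each $e^{p_i}$ has a positive integer power that is a product of integer powers of $e^{p_1},\dots,e^{p_m}$. Hence the field $\mathbb F:=\C(e^{p_1},\dots,e^{p_N})$ has transcendence degree at most $m$ over $\C$.

Now $S_i(x_i(t))$ is a rational function of $e^{p_i}$, so it lies in $\mathbb F$. Since $x=y-KS(x)$, every $p_i$ lies in $\mathbb F$ too. By Ax's theorem, $\mathbb F$ has transcendence degree at least $m+1$, a contradiction.
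\end{proof}

\section{Remarks}

A single term of \eqref{eq:data} is enough to rule out equilibria at all high gains. Take $\Omega=[0,2]$, $A=[0,1]$, $B=(1,2]$, $I_1^\star=-1-\mathbf 1_B$, $I_2^\star=-1$, $w_{21}=w_{22}=0$, and
\[
w_{11}=\mathbf 1_{A\times B}+\mathbf 1_{B\times A}-e^{-(r-r')^2}\mathbf 1_{A\times A},\qquad
w_{12}=\mathbf 1_{B\times A}+e^{-(r-r')^2}\mathbf 1_{A\times A}.
\]
With the activations and feedback of Theorem~\ref{th:example}, this field has no equilibrium for any $k>4$. Indeed, the same proof applies with $\varphi=\mathbf 1_A$, $\psi=\mathbf 1_B$ and $\theta=1$, since $1<2-2/\sqrt k$.

Theorem~\ref{th:example} also bears on the scalar controller of \cite{CDPS,BTCA}. Place the two populations on two disjoint translates of $\Omega$ and regard them as one population $z_1$. The feedback becomes $u(r,t)=-k(z_1(\iota(r),t)-1)$, where $\iota$ exchanges the two translates. Thus \cite[Theorem 2.1]{BTCA} can fail when the activity is measured at a different point from the one that is stimulated.

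Condition \eqref{eq:crit} treats stimulation and measurement differently. If only the first population is stimulated, so that only the first row of $K$ is non-zero, then $K_M=0$ and the condition holds for all gains. If only the first population is measured, but the stimulation reaches another one, then the condition holds exactly when $K_{11}\geq0$. It is not a spectral condition: $-\Id$ satisfies it, while $\left(\begin{smallmatrix}-1&-2\\2&3\end{smallmatrix}\right)$, whose only eigenvalue is $1$, does not.

Since $g$ may depend on $r$ in Lemma~\ref{lem:existence}, Theorems~\ref{th:class}(i) and \ref{th:logistic} remain true for a bounded measurable gain $K(r)$. In the first case, \eqref{eq:crit} is required at each $r$. In this form, Theorem~\ref{th:class}(i) contains \cite[Theorem 2.1]{BTCA}.

The loss of equilibria disappears under discretization. Let $\Pi_n$ be the averaging operators over finite measurable partitions of $\Omega$ whose mesh tends to $0$. For any constant $K$, Brouwer's theorem gives a piecewise constant solution $z^n$ of
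\[
z=S\big(\Pi_n(f+Wz)-Kz\big).
\]
In our examples, $(z^n)$ has no convergent subsequence in $X$, since a limit would be an equilibrium. This is akin to the non-existence of pure-strategy equilibria in some games with a continuum of players \cite{KRS}. Note also that $z^n$ is an exact equilibrium when the input is shifted by $(\Pi_n-\Id)(f+Wz^n)$, which tends to $0$ in $X$. So a counterexample can persist over a half-line of gains, as in Theorem~\ref{th:example}, but none can persist under all small perturbations of the input.

Finally, each of our counterexamples uses an activation function that is constant on a half-line, while Theorem~\ref{th:logistic} uses a transcendence property of the exponential. We do not know whether an equilibrium exists for every $K$ when the activations are only assumed to be bounded, increasing and real-analytic.

\begin{thebibliography}{99}

\bibitem{Ax}
J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

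\bibitem{BG}
R.~Bielawski and L.~G\'orniewicz. A fixed point index approach to some differential equations. In \emph{Topological Fixed Point Theory and Applications}, Lecture Notes in Mathematics 1411, pages 9--14. Springer, 1989.

\bibitem{BM}
E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.

\bibitem{BC}
A.~Bressan and G.~Colombo. Extensions and selections of maps with decomposable values. \emph{Studia Mathematica}, 90:69--86, 1988.

\bibitem{BTCA}
L.~Brivadis, C.~Tamekue, A.~Chaillet, and J.~Auriol. Existence of an equilibrium for delayed neural fields under output proportional feedback. \emph{Automatica}, 151, 2023. Numbering as in arXiv:2202.13760.

\bibitem{CDPS}
A.~Chaillet, G.~I. Detorakis, S.~Palfi, and S.~Senova. Robust stabilization of delayed neural fields with partial measurement and actuation. \emph{Automatica}, 83:262--274, 2017.

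\bibitem{FVG}
O.~Faugeras, R.~Veltz, and F.~Grimbert. Persistent neural states: stationary localized activity patterns in nonlinear continuous $n$-population, $q$-dimensional neural networks. \emph{Neural Computation}, 21:147--187, 2009.

\bibitem{Fr}
A.~Fryszkowski. Continuous selections for a class of non-convex multivalued maps. \emph{Studia Mathematica}, 76:163--174, 1983.

\bibitem{KRS}
M.~A. Khan, K.~P. Rath, and Y.~Sun. On the existence of pure strategy equilibria in games with a continuum of players. \emph{Journal of Economic Theory}, 76:13--46, 1997.

\bibitem{Ki}
S.~Kinoshita. On essential components of the set of fixed points. \emph{Osaka Mathematical Journal}, 4:19--22, 1952.

\bibitem{NR}
K.~I. Naka and W.~A.~H. Rushton. S-potentials from colour units in the retina of fish (Cyprinidae). \emph{Journal of Physiology}, 185:536--555, 1966.

\bibitem{SW}
I.~W. Sandberg and A.~N. Willson, Jr. Some theorems on properties of DC equations of nonlinear networks. \emph{Bell System Technical Journal}, 48:1--34, 1969.

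\end{thebibliography}

\end{document}
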